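# Self-Healing Distributed Optimization with Bounded States: One Laplacian Suffices, but Equilibrium Needs Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how much communication a distributed optimization algorithm needs in order to be both self-healing and internally stable. The known self-healing single-Laplacian methods have a state that grows without bound, and this has been regarded as a fundamental trade-off. We show that it can be avoided. We construct a time-invariant single-Laplacian method that reaches the exact minimizer from every initial state and keeps all of its states and messages bounded. Its linear rate can be made arbitrarily close to that of the SVL algorithm, which is not self-healing. The internal states of our method never come to rest, and we prove that this is necessary. For a $d$-dimensional decision variable, a self-healing method that always has an equilibrium must send at least $2d$ real numbers per step. This bound is attained, and it holds for all piecewise analytic methods, continuous or not, with any number of states.

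## I. Introduction

We consider $n$ agents that must agree on the minimizer

$$x_{\rm opt}=\arg\min_{\theta}\sum_{i=1}^n f_i(\theta)$$

of a sum of cost functions on $\mathbb R^d$. Agent $i$ can evaluate only $\nabla f_i$, and it communicates over a directed network through the graph Laplacian. In a sensor network or a robot swarm, such a computation may run indefinitely while agents come and go and their data change. Two properties are then essential. The algorithm should be *self-healing*, so that it converges from whatever state a fault leaves behind. It should also be *internally stable*, so that no state or message grows without bound.

Single-Laplacian methods such as SVL [3] send one $d$-dimensional variable per step. They are internally stable, but they depend on a conserved quantity that a single fault can destroy. Donato Ridgley, Freeman, and Lynch [1], [2] made these methods self-healing by moving an integrator in front of the Laplacian, after which the integrator state grows linearly in time. They describe this as a fundamental trade-off, to be escaped by sending a second variable.

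The evidence for the trade-off comes from linear block diagrams, as do the related structural results for optimization [4] and dynamic average consensus [5]. For average consensus, Van Scoy, Freeman, and Lynch [6] proposed placing the integrator on a torus, to our knowledge without a guarantee from every initial state. We know of no earlier single-Laplacian method that is time-invariant, self-healing, internally stable, and linearly convergent. We also know of no lower bound that applies to nonlinear methods.

In this paper we give both. Our method periodically removes the ramp from the integrator, which all agents must do at the same step. A shared step counter cannot be assumed, since it is a state like any other and a fault can corrupt it. We therefore build a self-stabilizing clock inside the one Laplacian channel. It uses an arbitrarily small fraction of the steps, and it needs no bound on the network size, the edge weights, or the data.

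The clock borrows two ideas: resets triggered by beeps, used in [7] for undirected networks of known size, and waiting times that grow, used in [8] for unknown size. The new difficulty is that an agent hears only a weighted sum, in which clock signals are mixed with data of unknown sign and size.

Our lower bound shows that the trade-off is real for methods that have equilibria. It counts dimensions of messages in the tradition of [10], [11], and it uses the cut-and-paste reasoning of anonymous networks [12].

## II. Preliminaries and Main Results

### A. Notation and terminology

We follow the notation of [1]. Let $\mathbb 1$ be the column vector of ones and let $\Pi=\frac1n\mathbb 1\mathbb 1^\top$. The range of $I-\Pi$ is the *disagreement subspace*. Local variables are row vectors, and omitting the agent subscript means stacking over all agents. A bar denotes the average over agents, and a superscript $+$ denotes the next value of a state. We use the Euclidean (Frobenius) norm for signals and the spectral norm for the matrices that act on them.

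The Laplacian $\mathcal L$ satisfies $\mathcal L\mathbb 1=0$. For $i\ne j$, the weight $-\mathcal L_{ij}$ is positive if $i$ hears $j$, in which case $j$ is an *in-neighbor* of $i$, and it is zero otherwise.

A *method* with message dimension $p$ consists of a state set $\mathcal S$ in some Euclidean space and three maps $Y,X,\Phi$. Every agent runs

$$
\begin{aligned}
y_i^k&=Y(w_i^k)\in\mathbb R^{1\times p}, & v_i^k&=\textstyle\sum_j\mathcal L_{ij}y_j^k,\\
x_i^k&=X(w_i^k,v_i^k), & u_i^k&=\nabla f_i(x_i^k),\\
w_i^{k+1}&=\Phi(w_i^k,v_i^k,u_i^k).
\end{aligned}\tag{1}
$$

The maps do not depend on $i$, $k$, $n$, $\mathcal L$, or the costs. Single- and double-Laplacian methods have $p=d$ and $p=2d$, respectively.

A set is *tame* if it is a countable union of real-analytic submanifolds. A method is *piecewise analytic* if the graphs of $Y$, $X$, and $\Phi$ are tame. This covers every method whose step is a terminating program built from real arithmetic, analytic functions, comparisons, and loops. It excludes devices such as interleaving all the digits of two real numbers, which would make $p$ meaningless.

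### B. Assumptions

Fix $d\ge1$, $0<m\le L$, and $0<\sigma<1$, and let $\kappa=L/m$. A method may depend on these constants. An *instance* consists of $n\ge2$ differentiable costs and a Laplacian that satisfy the assumptions of [1]:

**(A1)** There is a point $x_{\rm opt}$ with $\sum_i\nabla f_i(x_{\rm opt})=0$ such that, for all $i$ and $x$, the differences $\tilde x=x-x_{\rm opt}$ and $\tilde u=\nabla f_i(x)-\nabla f_i(x_{\rm opt})$ satisfy $\langle\tilde u-m\tilde x,\tilde u-L\tilde x\rangle\le0$.

**(A2)** The digraph is strongly connected.

**(A3)** The weights are balanced: $\mathbb 1^\top\mathcal L=0$.

**(A4)** $\|I-\Pi-\mathcal L\|\le\sigma$.

It follows that $\|\tilde u\|\le L\|\tilde x\|$, that $\|\mathcal L\|\le2$, and that $\mathcal L$ maps the disagreement subspace bijectively onto itself.

A method is *self-healing* if $x_i^k\to x_{\rm opt}$ for every instance, every agent, and every initial state in $\mathcal S^n$. It is *internally stable* if $w^k$ and $y^k$ are bounded along every trajectory. An *equilibrium* is a network state with $w^+=w$.

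**Remark 1.** A transient fault leaves the network in some state of some instance, provided that (A1)–(A4) hold afterward. Since (1) is time-invariant, a self-healing method recovers from corrupted memory, temporary packet loss, new costs, and agents joining or leaving.

### C. Results

We prove the following for all $d$, $m$, $L$, and $\sigma$.

**One Laplacian suffices (Theorem 1).** There is a piecewise analytic single-Laplacian method that is self-healing, internally stable, and linearly convergent. It can be built from any method in the SVL template with a certified rate, with an arbitrarily small loss in that rate.

**Equilibrium needs two (Theorem 2).** A piecewise analytic self-healing method with $p<2d$ has no equilibrium for almost every member of an open family of averaging problems. If the method is continuous, then none of its trajectories on those problems converges.

**Two are enough (Theorem 3).** There is a linear self-healing method with $p=2d$ whose state always converges to an equilibrium.

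We first construct and analyze the single-Laplacian method, and then turn to the lower bound.

## III. Synthesis of Internally Stable Self-Healing Algorithms

### A. Base methods

We start from a linear single-Laplacian method

$$
\begin{gathered}
z_i=C_y\xi_i,\qquad v=\mathcal Lz,\qquad x_i=C_x\xi_i+Dv_i,\\
\xi_i^+=A\xi_i+B_u\nabla f_i(x_i)+B_vv_i .
\end{gathered}\tag{2}
$$

Here $\xi_i$ consists of finitely many $d$-dimensional rows, the last of which is an integrator $\lambda_i^+=\lambda_i-v_i$.

We call (2) a *base method with rate* $\rho\in(0,1)$ if there is a constant $K\ge1$ with the following property. Every instance has a fixed point $\xi^\star$ with $x^\star=\mathbb 1x_{\rm opt}$ and $\mathbb 1^\top\lambda^\star=0$ such that

$$\|\xi^k-\xi^\star\|\le K\rho^k\|\xi^0-\xi^\star\|\qquad\text{whenever }\mathbb 1^\top\lambda^0=0.\tag{3}$$

Because $\lambda^\star$ is fixed, the corresponding message satisfies $\mathcal Lz^\star=0$.

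The SVL template has the form (2). When the matrix inequalities of [3, Theorem 10] are feasible, the Lyapunov function in that theorem gives (3) with $K$ independent of the instance. In particular, SVL is a base method with the rate found in [3]. To keep our existence result self-contained, we verify one explicit example.

**Lemma 1.** *Let $\beta=(1-\sigma)/4$ and $\alpha=\beta/(4\kappa L)$. Then*

$$x^+=x-\mathcal Lx-\alpha u+\beta\lambda,\qquad \lambda^+=\lambda-\mathcal Lx$$

*is a base method for some rate $\rho<1$.*

*Proof.* The fixed point is $x^\star=\mathbb 1x_{\rm opt}$, $\lambda^\star=(\alpha/\beta)u^\star$, where $u_i^\star=\nabla f_i(x_{\rm opt})$. Tildes denote deviations from it. Put $\varepsilon_1=\|(I-\Pi)\tilde x\|$ and $\varepsilon_2=\|\Pi\tilde x\|$.

By (A1), at each step $\tilde u=H\tilde x$ for some linear operator with $\|H-\frac{L+m}2I\|\le\frac{L-m}2$. Since $\alpha\le1/L$, we have $\|I-\alpha H\|\le1-\alpha m$. Hence

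$$\varepsilon_2^+\le(1-\alpha m)\varepsilon_2+\alpha L\varepsilon_1.\tag{4}$$

With $\varepsilon_3=\|(I-\Pi)\tilde x-\tilde\lambda\|$, direct substitution gives

$$
\begin{aligned}
\varepsilon_1^+&\le(\sigma+\beta)\varepsilon_1+\beta\varepsilon_3+\alpha L(\varepsilon_1+\varepsilon_2),\\
\varepsilon_3^+&\le(1-\beta)\varepsilon_3+\beta\varepsilon_1+\alpha L(\varepsilon_1+\varepsilon_2).
\end{aligned}
$$

Because $\alpha L(1+2\kappa)\le3\beta/4$, this nonnegative linear system strictly decreases every entry of $(\varepsilon_1,\varepsilon_2,\varepsilon_3)=(1,2\kappa,2)$. It therefore contracts the corresponding weighted maximum norm, which gives (3). ∎

### B. Removing the ramp

A base method fails to heal because it conserves $\mathbb 1^\top\lambda$. Following [1], we integrate before the Laplacian. If $q^+=q-z$, then $\mathcal Lq$ obeys the same recursion as $\lambda$, and its entries always sum to zero. An occasional transmission of $q$ can thus restore $\lambda=\mathcal Lq$.

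The state $q$ ramps with slope $-z^\star$. To cancel the ramp, after every $T$ iterations each agent adds back $T$ times its latest message. This changes $\mathcal Lq$ by $T\mathcal L(z-z^\star)$. The factor $T$ is harmless because $z-z^\star$ has decayed exponentially during those $T$ iterations. It remains to make the agents act simultaneously.

### C. A clock inside the Laplacian channel

Fix an integer $r\ge3$, and set $P=r^2+1$ and $T=r(r-2)$. A *frame* has $P$ slots:

- Slots $0,\dots,r-1$ are *listening* slots.
- Slots $r,2r,\dots,r^2$ are *pulse* slots.
- Slot $r+1$ is the *refresh* slot.
- The other $T$ slots are *working* slots.

This is a grid schedule of the kind used for neighbor discovery in radio networks. Every block of $r$ cyclically consecutive slots, other than the listening block, contains exactly one pulse. Each agent makes its pulses large enough to outweigh its own data, so a listener with a different phase must notice it.

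Agent $i$ stores a mode $t_i\in\{0,\dots,P-1\}\cup\{\mathsf{seek}\}$, where $\mathsf{seek}$ is encoded as the number $P$. The agent is *seeking* if $t_i=\mathsf{seek}$, and otherwise it is *locked* in slot $t_i$. It also stores an integer counter $c_i\ge1$, a cap $b_i\ge2$, a record $h_i\ge0$, the base state $\xi_i$, and two vectors $q_i,\hat x_i$. Let $e=(1,0,\dots,0)\in\mathbb R^{1\times d}$, and let $\nu_i$ be the first entry of $v_i$.

---

**Algorithm 1: Self-healing optimization with bounded states**

**Initialization:** arbitrary.

At each step, agent $i$ executes the one case selected by $t_i$.

- **Seeking.** Send $c_ie$. Increase $c_i$ by $2$ if $\nu_i<0$, and by $1$ otherwise. If the interval $(c_i^{\rm old},c_i^{\rm new}]$ contains a perfect square, set $t_i\leftarrow0$.
- **Listening.** Send $0$. If $\nu_i<0$, set $t_i\leftarrow\mathsf{seek}$.
- **Pulse.** Set $b_i\leftarrow\max(b_i,h_i)$, then send $2rb_ie$.
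- **Refresh.** Offer $z_i=q_i$. Set $\lambda_i\leftarrow v_i$.
- **Working.** Offer $z_i=C_y\xi_i$. Then set
$$\hat x_i\leftarrow C_x\xi_i+Dv_i,\qquad \xi_i\leftarrow A\xi_i+B_u\nabla f_i(\hat x_i)+B_vv_i,\qquad q_i\leftarrow q_i-z_i.$$
In the last working slot of the frame, also set $q_i\leftarrow q_i+Tz_i$.

To *offer* $z_i$ means to send $z_i$ if $\|z_i\|\le b_i$, and otherwise to *withhold* it and send $0$. In both cases, set $h_i\leftarrow\max(h_i,\,2+\|z_i\|^2)$.

An agent that was locked and remains locked advances $t_i$ by one modulo $P$. The output is $x_i=\hat x_i$.

---

Algorithm 1 has the form (1) with $p=d$. Its maps are polynomial on countably many semialgebraic pieces, so it is piecewise analytic.

## IV. Stability and Convergence Rates

### A. Synchronization

The network is *synchronized* if all agents are locked in the same slot. It then stays synchronized, because $v=0$ in every listening slot.

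**Lemma 2.** *From any initial state, the network is synchronized after $O(nc_{\max}+n^4r^4)$ steps, where $c_{\max}$ is the largest initial counter. The implied constant is absolute.*

*Proof.* We first show that a mismatch cannot go unnoticed. Suppose that an agent is locked for $r$ consecutive steps that are not its listening block. It sends exactly one pulse $2rbe$ during these steps. Its other messages have norm at most $b$, since caps change only at pulses and never decrease. The first entries of its $r$ messages therefore sum to at least $2rb-(r-1)b\ge r$. The same lower bound holds for an agent that is seeking for $r$ consecutive steps.

Call a step a *switch* if some agent changes from locked to seeking or back. Call a step *mixed* if some agent is locked but the network is not synchronized. We claim that if step $k$ is mixed, then one of the steps $k,\dots,k+2P-1$ is a switch.

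Suppose not. Let $J$ be the set of agents that share the slot of some chosen locked agent. This is a proper subset of the agents, so by (A2) some $i\in J$ has an in-neighbor outside $J$. The $2P$ steps contain a full listening block of $J$, during which all of $J$ is silent. Summing over that block gives

$$\sum_{\text{block}}\nu_i\le r\sum_{j\notin J}\mathcal L_{ij}<0.\tag{5}$$

Thus $\nu_i<0$ in some listening slot, and agent $i$ starts seeking. This proves the claim.

Now suppose that at none of the steps $0,\dots,k-1$ is the network either synchronized or entirely seeking with equal counters. Each of these steps is mixed or *open*, the latter meaning that all agents are seeking and their counters are not all equal.

A counter grows by at most $2k$ during these steps, so it reaches or passes at most $\sqrt{2k}+1$ new squares. Each agent therefore locks at most that many times, and it changes between locked and seeking at most $2\sqrt{2k}+3$ times. By the claim, the number of mixed steps is at most

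$$N_{\rm mix}=2P\big(n(2\sqrt{2k}+3)+1\big).$$

To count open steps, let $\Lambda=\sum_i(\max_jc_j-c_i)\ge0$. A mixed step increases $\Lambda$ by at most $2n$. In an open step $\nu=\mathcal Lc$. Every agent with the largest counter then has $\nu_i\ge0$, so the maximum increases by exactly one, and no term of $\Lambda$ increases. By (A2), some agent with the smallest counter has an in-neighbor with a larger counter. This agent has $\nu_i<0$, so its term decreases by one.

Hence there are at most $nc_{\max}+2nN_{\rm mix}$ open steps, and

$$k\le nc_{\max}+(2n+1)N_{\rm mix}.$$

This forces $k=O(nc_{\max}+n^4P^2)$.

Finally, if all agents are seeking with a common counter $c\le c_{\max}+2k$, then $v=0$. They count up together and lock simultaneously within $2\sqrt c+1$ further steps. ∎

**Remark 2.** The test $\nu_i<0$ requires no knowledge of the weights. If all positive weights are known to be at least $\omega$, it can be replaced by $\nu_i<-\omega/2$. The same proof then tolerates errors smaller than $\omega/2$ in $\nu_i$.

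### B. Contraction over a frame

Given $\hat\rho\in(\rho,1)$, choose $r$ so that

$$\theta:=K\rho^{T-1}\big(1+2T\|C_y\|\big)\le\hat\rho^{\,P}.\tag{6}$$

This is possible because $\theta^{1/P}=\rho\,(1+O(1/r))$. The choice does not depend on the instance.

Number the complete frames after synchronization by $j=0,1,\dots$. At the start of frame $j$, let $\zeta_j$ be the stacked base state with $\lambda$ replaced by $\mathcal Lq$, and define

$$E_j=\|\zeta_j-\xi^\star\|,\qquad N_j=1+\|\xi\|+\|q\|.$$

The constants $C_0$ and $C_1$ below depend only on the instance and the algorithm.

**Lemma 3.** *Suppose that the caps are ignored from frame $j_0$ onward, so that every offer is sent. Then for all $j\ge j_0$:*

1. *$E_j\le C_0\theta^{j-j_0}N_{j_0}$.*
2. *Throughout frame $j$, the states $\xi,q$ and all offers have norm at most $C_0N_{j_0}$.*
3. *Offers in the same slot of frames $j$ and $j+1$ differ by at most $C_0\theta^{j-j_0}N_{j_0}$.*

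*Proof.* After the refresh slot of frame $j$, the base state is $\zeta_j$, and $\mathbb 1^\top\lambda=0$ by (A3). The working slots then execute $T$ iterations of (2). By (3), their offers $z^0,\dots,z^{T-1}$ satisfy

$$\|z^\tau-z^\star\|\le K\|C_y\|\rho^\tau E_j.\tag{7}$$

Each working slot subtracts $z^\tau$ from $q$ and $\mathcal Lz^\tau$ from $\lambda$. The identity $\lambda=\mathcal Lq$ therefore holds until the final correction, which adds $T\mathcal L(z^{T-1}-z^\star)$ to $\mathcal Lq$. Consequently,

$$E_{j+1}\le K\rho^TE_j+2TK\|C_y\|\rho^{T-1}E_j\le\theta E_j.$$

This proves the first claim. The net change of $q$ over the frame is

$$\sum_{\tau=0}^{T-1}\big(z^{T-1}-z^\tau\big),$$

which has norm at most $2TK\|C_y\|E_j$. These changes are geometrically summable, which bounds $q$ at frame boundaries and controls the refresh offers. The remaining bounds follow from (3) and (7). ∎

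By causality, these estimates hold for Algorithm 1 itself up to the first withheld offer, and they include the value of that offer.

### C. The caps become inactive

Call a frame *dirty* if some offer is withheld during it, and *clean* otherwise.

**Lemma 4.** *For every $R_0$ there are $j_\star$ and $N_\star$ with the following property. If $N_0\le R_0$, then all frames $j\ge j_\star$ are clean. Moreover, from frame $0$ onward, $1+\|\xi\|+\|q\|$ and the norms of all offers are at most $N_\star$.*

*Proof.* We first bound the number of dirty frames. In a refresh or working slot, a message is never larger than the corresponding offer, and the gradients grow at most linearly. A single dirty frame therefore multiplies $N_j$ by at most a constant, and its offers are at most a constant times $N_j$. By Lemma 3, the same is true of an entire run of clean frames. Thus there is a $C_1\ge1$ such that all offers up to the end of the $\ell$-th dirty frame have norm at most $C_1^\ell N_0$.

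Suppose that agent $i$ withholds $z_i$. Then $\|z_i\|>b_i$, and the pulse that ends the frame leaves the cap at least $2+\|z_i\|^2$. So the cap is at least squared over this frame. Since caps start at $2$ or more, an offer withheld in the agent's $g$-th such frame has norm greater than $2^{2^{g-1}}$.

Some agent withholds in at least $\ell/n$ of the first $\ell$ dirty frames. Therefore

$$2^{2^{\ell/n-1}}\le C_1^\ell R_0.$$

This bounds $\ell$. Together with Lemma 3, it also gives $N_\star$.

Next we bound the gaps between dirty frames. Suppose that $G\ge1$ consecutive clean frames are followed by a dirty one. Let $z_i$ be an offer withheld at the earliest slot of that frame in which withholding occurs. Let $z_i'$ be the same agent's offer one frame earlier. The pulse that ended the earlier frame ensures that

$$\|z_i\|>b_i\ge2+\|z_i'\|^2\ge1+\|z_i'\|.$$

On the other hand, Lemma 3 gives $\|z_i-z_i'\|\le C_0\theta^{G-1}N_\star$. Hence $C_0\theta^{G-1}N_\star>1$, which bounds $G$. The number of dirty frames and the gaps before them are now both bounded, so $j_\star$ exists. ∎

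### D. Convergence

**Theorem 1.** *Take any base method with rate $\rho$, any $\hat\rho\in(\rho,1)$, and any $r\ge3$ satisfying (6). For every instance and every $R$, there is a constant $C$ such that all trajectories of Algorithm 1 with $\|w^0\|\le R$ satisfy*

$$\|x^k-\mathbb 1x_{\rm opt}\|\le C\hat\rho^{\,k}\qquad\text{and}\qquad\|w^k\|+\|y^k\|\le C\qquad\text{for all }k\ge0.$$

*In particular, a self-healing, internally stable, linearly convergent single-Laplacian method exists for all $d$, $m$, $L$, and $\sigma$.*

*Proof.* By Lemma 2, frame $0$ starts after a number of steps bounded in terms of $n$, $r$, and $R$. One step of the algorithm maps bounded sets to bounded sets. All signals up to that time, and in particular $N_0$, are therefore uniformly bounded.

Lemma 4 bounds $\xi$, $q$, and the offers from then on, and hence it also bounds $\hat x$. The counters no longer change. The records and caps never exceed the larger of $2+N_\star^2$ and their maximum at the start of frame $0$, so the pulses are bounded as well. This proves the second inequality.

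From frame $j_\star$ onward, Lemma 3 applies. By (3), an estimate computed in frame $j$ has error at most a constant times $E_j$. Every output in a frame $j>j_\star$ was computed in frame $j$ or $j-1$. The first inequality now follows from $\theta\le\hat\rho^{\,P}$. Lemma 1 gives the last assertion. ∎

**Remark 3.** The state stays in a bounded set, and $C$ is uniform on bounded sets. A fault of a given size is therefore repaired with the same guarantee no matter how long the algorithm has been running.

## V. The Communication Cost of an Equilibrium

The clock in Algorithm 1 runs forever. We now show that no self-healing method with fewer than $2d$ communicated numbers can always come to rest.

### A. A family of averaging problems

Consider the costs $f_i(x)=\frac m2\|x-a_i\|^2$, for which $x_{\rm opt}=\bar a$. Let $\mathcal U_n$ be the set of balanced $n\times n$ Laplacians that satisfy $\|I-\Pi-\mathcal L\|<\sigma$ and have all off-diagonal weights greater than $1/(2n)$. This set contains $I-\Pi$. It is open in the $(n-1)^2$-dimensional space of matrices with zero row and column sums.

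The dimension of a tame set is the largest dimension of its pieces. Tame sets are exactly the countable unions of bounded subanalytic sets. Applying the dimension theory of subanalytic sets [13], [14] to each piece gives the following facts, in which $Z$ is tame and $g$ is a semialgebraic map.

**(D1)** Semialgebraic sets are tame. So are finite products, finite intersections, and countable unions of tame sets, and so is $g(Z)$. Dimension is monotone and additive over products. The dimension of a countable union is the largest dimension of its members. A tame subset of $\mathbb R^N$ of dimension less than $N$ has measure zero.

**(D2)** If every fiber of $g|_Z$ has dimension at most $s$, then $\dim g(Z)\le\dim Z\le\dim g(Z)+s$.

**(D3)** The points whose fiber under $g|_Z$ has dimension at least $s\ge0$ form a tame set, which is empty or has dimension at most $\dim Z-s$.

Fix a piecewise analytic self-healing method, and define its set of *local rest conditions*

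$$\mathcal R=\big\{(a_i,y_i,v_i,x_i):\ \exists w\in\mathcal S,\ \ y_i=Y(w),\ \ x_i=X(w,v_i),\ \ \Phi\big(w,v_i,m(x_i-a_i)\big)=w\big\}.$$

This set is tame. Any $n$ of its elements that satisfy $v=\mathcal Ly$ assemble into a network equilibrium, regardless of where each element came from. An equilibrium is a legitimate initial state, so self-healing gives, for every admissible $\mathcal L$,

$$(a_i,y_i,v_i,x_i)\in\mathcal R\ \text{ for all }i\ \text{ and }\ v=\mathcal Ly\quad\Longrightarrow\quad x_i=\bar a\ \text{ for all }i.\tag{8}$$

Let $\mathcal Z$ be the tame set of triples $(\mathcal L,a,y)$, with $\mathcal L\in\mathcal U_n$, for which there is an equilibrium with messages $y$.

### B. What the messages must determine

**Lemma 5.** *Let $(\mathcal L,a,y)$ and $(\mathcal L',a',y')$ belong to $\mathcal Z$.*

1. *If $y=y'$ and $\mathcal Ly=\mathcal L'y'$, then $a=a'$.*
2. *If $\bar y=\bar y'$, then $\bar a=\bar a'$.*

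*Proof.* For the first claim, replace the cost and state of agent $i$ in the first equilibrium by those in the second. The result is again an equilibrium, and the other agents still output $\bar a$. By (8) the average of the data has not changed, so $a_i=a_i'$.

For the second claim, write $\mathcal L=I-\Pi-\Delta$ and $\mathcal L'=I-\Pi-\Delta'$. Join the two networks using

$$\mathcal L''=I_{2n}-\Pi_{2n}-\begin{bmatrix}\Delta&0\\0&\Delta'\end{bmatrix}.$$

This matrix has zero row and column sums and satisfies (A4). Its weights are positive because the off-diagonal entries of $\Delta$ and $\Delta'$ exceed $-1/(2n)$. Since $\bar y=\bar y'$,

$$\mathcal L''\begin{bmatrix}y\\y'\end{bmatrix}=\begin{bmatrix}\mathcal Ly\\\mathcal L'y'\end{bmatrix}.$$

The two equilibria therefore form one equilibrium of the joined network. Applying (8) to its $2n$ agents gives $\bar a=\bar a'$. ∎

Define $M_x=\{\bar y:(\mathcal L,a,y)\in\mathcal Z,\ \bar a=x\}$. Lemma 5 says that the sets $M_x\subseteq\mathbb R^p$, indexed by $x\in\mathbb R^d$, are pairwise disjoint. The next lemma will force them to have dimension at least $d$ if equilibria are to be common.

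For a triple in $\mathcal Z$, put $v=\mathcal Ly$ and let $V\subseteq\mathbb R^{1\times p}$ be the row space of $v$. Since $\mathcal L$ is injective on the disagreement subspace, $V$ is also the row space of $(I-\Pi)y$. All messages $y_i$ thus have the same orthogonal projection onto $V^\perp$. We call it the *offset* $o$.

**Lemma 6.** *Fix $x$, $v$, and $o$. Let $\mathcal Y$ be the set of message arrays $y$ from triples in $\mathcal Z$ with $\bar a=x$, $\mathcal Ly=v$, and offset $o$. If $\mathcal Y$ is nonempty, then $\dim\mathcal Y\le n\dim M_x$.*

*Proof.* Fix one such triple $(\mathcal L^\circ,a^\circ,y^\circ)$. Take $y\in\mathcal Y$ close to $y^\circ$, and fix an agent $i$. Let $\hat y$ be $y^\circ$ with its $i$-th row replaced by $y_i$. We show that a small change of weights makes $\hat y$ the message array of an equilibrium.

All rows of $\hat y$ project to $o$, so the rows of $W=(I-\Pi)\hat y$ lie in $V$. They span $V$ when $y$ is close enough to $y^\circ$. With $W^\dagger$ denoting the Moore–Penrose inverse, set

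$$\hat{\mathcal L}=\mathcal L^\circ+(v-\mathcal L^\circ\hat y)W^\dagger.$$

We have $W^\dagger\mathbb 1=0$, and $W^\dagger\hat y=W^\dagger W$ is the orthogonal projector onto $V$. The matrix $v-\mathcal L^\circ\hat y$ has rows in $V$ and zero column sums. Therefore

$$\hat{\mathcal L}\mathbb 1=0,\qquad\mathbb 1^\top\hat{\mathcal L}=0,\qquad\hat{\mathcal L}\hat y=v.$$

As $y\to y^\circ$, the rank of $W$ stays constant, so $W^\dagger$ stays bounded. Meanwhile $v-\mathcal L^\circ\hat y=\mathcal L^\circ(y^\circ-\hat y)\to0$. Hence $\hat{\mathcal L}\in\mathcal U_n$ for $y$ close enough to $y^\circ$.

Give agent $i$ its cost and state from an equilibrium that witnesses $y\in\mathcal Y$. Give the other agents their costs and states from the equilibrium for $y^\circ$. Under $\hat{\mathcal L}$ every agent receives the same input as before, so this is an equilibrium with output $x$. By (8) its data average is $x$, and so

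$$\bar y^\circ+\tfrac1n(y_i-y_i^\circ)\in M_x.$$

This holds for every $i$. Near $y^\circ$, the set $\mathcal Y$ is therefore contained in a product of $n$ translated and scaled copies of $M_x$. Countably many such neighborhoods cover $\mathcal Y$, and (D1) completes the proof. ∎

### C. The lower bound

**Theorem 2.** *Consider a piecewise analytic self-healing method with $p<2d$, and let $n\ge d^2+d+1$. Then for Lebesgue-almost every $(\mathcal L,a)\in\mathcal U_n\times\mathbb R^{n\times d}$, the network has no equilibrium.*

*Proof.* By Lemma 5, the tame set $\{(\bar a,\bar y):(\mathcal L,a,y)\in\mathcal Z\}$ projects injectively into $\mathbb R^p$. Its dimension is thus at most $p$. By (D3), the set of $x$ with $\dim M_x\ge d$ is empty or has dimension at most $p-d<d$. Hence $\dim M_x\le d-1$ for almost every $x$. Fix such an $x$.

Consider the triples in $\mathcal Z$ with $\bar a=x$ for which $v=\mathcal Ly$ has a given rank $\ell$. We bound their dimension in three stages using (D2).

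1. The matrices $v$ of rank $\ell$ with zero column sums form a set of dimension $\ell(n-1+p-\ell)$, and the offset adds $p-\ell$. The pairs $(v,o)$ therefore have dimension at most
$$(n-1)\ell+(\ell+1)(p-\ell)\le(n-1)\ell+d^2.$$
The inequality holds because $(\ell+1)+(p-\ell)\le2d$.

2. Given $(v,o)$, the possible arrays $y$ have dimension at most $n(d-1)$ by Lemma 6.

3. Given $(v,y)$, the data $a$ are determined by Lemma 5. The equation $\mathcal Ly=v$ prescribes $\mathcal L$ on an $\ell$-dimensional part of the disagreement subspace, which leaves $(n-1)^2-(n-1)\ell$ dimensions.

The rank cancels in the sum, and the total is at most

$$(n-1)^2+n(d-1)+d^2\le(n-1)^2+(n-1)d-1.$$

The pairs $(\mathcal L,a)$ with $\bar a=x$ form an open subset of an affine space of dimension $(n-1)^2+(n-1)d$. Those that admit an equilibrium therefore have measure zero in that space. This holds for almost every $x$. The projection of $\mathcal Z$ to $(\mathcal L,a)$ is tame and hence measurable, so Fubini's theorem finishes the proof. ∎

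For the next result we use an asymptotic fixed point theorem [15]: if every orbit of a continuous map of $\mathbb R^N$ eventually enters and remains in one common bounded set, then the map has a fixed point.

**Corollary 1.** *Under the hypotheses of Theorem 2, suppose also that $\mathcal S$ is closed and convex and that $Y,X,\Phi$ are continuous. Then for almost every $(\mathcal L,a)$:*

1. *No state trajectory converges.*
2. *There is no bounded set that all trajectories eventually enter and remain in.*
3. *If $Y,X,\Phi$ are affine, then every trajectory is unbounded.*

*Proof.* The failure of any claim would produce an equilibrium. For the first, the limit of a trajectory is an equilibrium. For the second, precede the network update by the nearest-point projection onto $\mathcal S^n$ and apply the fixed point theorem. For the third, the network update is affine, so the time averages of a bounded trajectory accumulate at an equilibrium. ∎

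The third claim, with $p=d$, is the trade-off described in [1].

**Remark 4.** The bound $2d$ persists when agents know the weights and see their neighbors' individual messages. Suppose that a piecewise analytic method with $p<2d$ is self-healing on the directed rings with $n>d$ and $2n$ agents and weights $1/2$. There $v_i$ reveals the message of the only in-neighbor.

Let $M_x'$ be the set of all messages sent at equilibria of the $n$-ring with $\bar a=x$. If two equilibria share a message, exchanging the listeners of its two senders produces an equilibrium of the $2n$-ring. The sets $M_x'$ are therefore disjoint, and $\dim M_x'\le d-1$ for almost every $x$ as before. By the argument for the first claim of Lemma 5, the array $y\in(M_x')^n$ determines $a$. The data with $\bar a=x$ that admit an equilibrium thus have dimension at most $n(d-1)<(n-1)d$. Again almost every $a$ has no equilibrium.

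### D. Sharpness

That two communicated variables can provide both properties is noted in [1], [5]. We verify it under (A1)–(A4) for every $\sigma<1$. Let each agent transmit both of its states $x_i$ and $q_i$, and run

$$x^+=x-\mathcal Lx-\alpha(u+\mathcal Lq),\qquad q^+=q-(u+\mathcal Lq).\tag{9}$$

This is gradient tracking [16], [17] with the tracking variable realized as $u+\mathcal Lq$.

**Theorem 3.** *With $\alpha=(1-\sigma)^2/(11\kappa L)$, every trajectory of (9) converges linearly to an equilibrium with $x=\mathbb 1x_{\rm opt}$. Hence the least message dimension of a piecewise analytic self-healing method that has an equilibrium on every instance is exactly $2d$.*

*Proof.* Define $\varepsilon_1$, $\varepsilon_2$, and $u^\star$ as in Lemma 1. Let $\mu=\mathcal Lq+u^\star$, which lies in the disagreement subspace for every $q$, and put $\varepsilon_3=\|\mu\|$. Then (4) holds, and $\mu^+=(I-\mathcal L)\mu-\mathcal L\tilde u$. Thus

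$$\varepsilon_1^+\le\sigma\varepsilon_1+\alpha\varepsilon_3+\alpha L(\varepsilon_1+\varepsilon_2),\qquad\varepsilon_3^+\le\sigma\varepsilon_3+2L(\varepsilon_1+\varepsilon_2).$$

This nonnegative system strictly decreases every entry of $\big(1,\,2\kappa,\,7\kappa L/(1-\sigma)\big)$, so all three errors decay geometrically. The increments $q^+-q=-(\tilde u+\mu)$ then decay geometrically as well. The limit satisfies $x=\mathbb 1x_{\rm opt}$ and $\mathcal Lq=-u^\star$, so it is an equilibrium. Theorem 2 gives minimality. ∎

## VI. Summary and Future Work

In this paper we showed that a single communicated variable is enough for self-healing, internal stability, and exact linear convergence together, at a rate arbitrarily close to that of SVL. What a second variable buys is the ability to come to rest. Among piecewise analytic self-healing methods, equilibria on all instances require exactly $2d$ communicated numbers per step.

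Several questions remain. Algorithm 1 is discontinuous, and we do not know whether a continuous self-healing single-Laplacian method can have bounded trajectories. By Corollary 1, a piecewise analytic method of that kind on a closed convex state set could have neither convergent states nor a common ultimate bound. We have not optimized the constant in Theorem 1, which depends on the instance and the initial state and may be large. In particular, counters and caps never decrease, so repeated faults can enlarge them. Finally, our guarantees apply once the graph is fixed and faults have ceased. Persistent packet loss, as studied in [2], requires a separate analysis.
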